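# Overfitting in Cox regression with time-dependent covariates: a transition at $p\sim n\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many time-dependent covariates Cox's proportional hazards model can accommodate before maximum likelihood breaks down. For covariates measured once, this happens no later than when their number $p$ reaches the sample size $n$. We prove that for Gaussian covariates with rough paths there is no transition at any finite ratio $p/n$. With $d$ uncensored events and Hurst exponent $H$, a sharp transition occurs at $p\sim c_H\,d\log n$. The constant $c_H$ depends only on $H$, and equals $1/2$ for diffusive covariates. If covariates are recorded at visits with spacing $\delta\to0$, then $\log n$ becomes $\log\min\{n,1/\delta\}$. For $n\ll p$ below the transition, the likelihood ratio statistic is asymptotic to $2p/c_H$, and the estimator has length $\exp\{(H/c_H+o(1))p/d\}$. These laws involve neither the covariate correlations nor the true hazard, and censoring enters only through $d$. They hold also when the Cox model is misspecified. For groups of covariates with different roughness, we show that the contributions to the transition add.

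## 1. Introduction

Cox's model [1] is fitted by maximizing a partial likelihood. Classical theory [2] describes the result when the number $p$ of covariates is negligible relative to the number $n$ of subjects. Once $\zeta=p/n$ is of order one, the fit absorbs noise and the coefficients are inflated. Beyond a critical ratio $\zeta_c$, some linear predictor ranks each failing subject above everyone else at risk, and the likelihood has no maximum [3]. Such separation transitions go back to Cover [4]. For logistic regression the transition was located in [5], and the inflation of the likelihood ratio statistic was computed in [6].

Overfitting in the Cox model was analysed with the replica method in [7, 8]. Massa, Mozeika and Coolen [9] included censoring and turned the resulting equations into a bias correction, and penalized estimators were treated in [10]. The authors of [9] list the location of $\zeta_c$ as an open problem, and observe that dimension counting confines a maximum likelihood theory of this kind to $\zeta<1$. Zhang, Zhou and Ye [11] obtained variational bounds on $\zeta_c$ by Gaussian comparison.

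These studies concern covariates measured once. Yet the partial likelihood was designed to allow covariates that change in time, and longitudinal markers are commonly modelled by Gaussian processes with non-differentiable paths [12]. Dimension counting then gives no useful limit, because the likelihood evaluates the covariates at order $n^2$ subject–time pairs. One cannot tell from it whether the breakdown occurs at $p$ of order $n$, of order $n^2$, or in between.

We answer this question to leading order, and describe the overfitting that precedes the breakdown. For diffusive covariates and $d$ uncensored events, the estimator exists up to $p\sim\frac12d\log n$. For $n\ll p$ below this point, the likelihood ratio statistic is asymptotic to $4p$, and the length of the estimator is $\exp\{(1+o(1))p/d\}$. Thus the maximizer continues to exist while its length grows exponentially in the number of variables per event. We obtain the corresponding laws for every Hurst exponent, and for every regular visit schedule whose spacing tends to zero.

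Our proofs use Gordon's comparison inequality [13, 14] and the statistical dimension of cones [15], as is standard for separation problems. The logarithm has a precedent in the geometry of a *single* random walk. The convex hull of $n$ steps contains the origin up to a dimension of order $\log n$ [16, 17], with a sharp transition at $\frac12\log n$ [18]. The difficulty here is that the paths of different subjects are coupled through the risk sets. The level that a path must reach is itself free at each event time, and could be tuned to the noise. Our main new tool is a family of weights on the risk sets which cancels these levels at all time scales simultaneously.

Section 2 defines the model and Section 3 states the main theorem. Section 4 derives it from three estimates. Section 5 extends it to heterogeneous covariates, and Section 6 discusses what remains open. The remaining proofs are in the Appendices.

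## 2. Definitions

We choose the unit of time so that follow-up ends at $1$. Subject $i$ has a covariate path $Z_i(t)\in\mathbb R^p$, an observed time $t_i\in[0,1]$, and an indicator $\Delta_i$, which is $1$ for an event and $0$ for censoring. Subjects are independent and identically distributed, and $d=\sum_i\Delta_i$.

Covariates are recorded at visits with spacing $\delta=\delta_n\to0$ and carried forward. The last visit up to time $t$ is $\bar t=\delta\lfloor t/\delta\rfloor$. We allow $\delta=0$, meaning $\bar t=t$. Put
$$N=\min\{n,1/\delta\}.$$
The log partial likelihood is the concave function
$$L(\beta)=\sum_{i=1}^n\Delta_i\Big\{\beta\cdot Z_i(\bar t_i)-\log\sum_{j:\,t_j\ge t_i}e^{\beta\cdot Z_j(\bar t_i)}\Big\}.\tag{1}$$
Its maximizer, if there is one, is $\hat\beta$. The data are *separated* if some $b$ satisfies $b\cdot Z_i(\bar t_i)>b\cdot Z_j(\bar t_i)$ for every event $i$ and every $j\ne i$ with $t_j\ge t_i$. The supremum of $L$ is then zero and is not attained.

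**Condition (C).** The process $Z$ is centred Gaussian with continuous paths, and $\mathrm{Cov}(Z(s),Z(t))=K(s,t)A$. Here $A$ is any positive definite matrix, and $K$ does not depend on $n$. A scalar process $z$ with covariance $K$ satisfies, for some $H\in(0,1)$:

- (C1) $\mathbb E(z(t+h)-z(t))^2=\sigma^2(h)$, where $\sigma^2$ has a continuous positive derivative on $(0,1]$, and $h^{1-2H}(\sigma^2)'(h)$ has a positive finite limit as $h\to0$.
- (C2) $K-k_0$ is positive semidefinite for some constant $k_0>0$.
- (C3) $t\mapsto K(t,t)$ is Hölder continuous with an exponent larger than $H$.

Examples are the Ornstein–Uhlenbeck process ($H=\frac12$), Matérn processes of smoothness $H$, and fractional Brownian motion with a random intercept. We write $|\beta|_A=(\beta\cdot A\beta)^{1/2}$.

**Condition (O).** The marginal law of $(t_i,\Delta_i)$ does not depend on $n$, and $\langle\Delta\rangle=\mathbb P(\Delta_i=1)>0$. Given $\Delta_i=1$, the time $t_i$ has a distribution function $F$ whose density $f$ is bounded, continuous and positive on $(0,1)$, with $F(1-F)\le Cf$. The mutual information $I_n$ between the path $Z_i$ and the outcome $(t_i,\Delta_i)$ is bounded in $n$.

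For example, take the hazard $\lambda_0(t)e^{h(t)}$, with $h(t)=\beta_0\cdot Z(t)$ and $|\beta_0|_A$ fixed, and independent censoring. Comparison with the outcome law at $\beta_0=0$ gives
$$I_n\le\int_0^1\lambda_0(t)\,\mathbb E\big[h(t)e^{h(t)}-e^{h(t)}+1\big]\,dt,$$
which is bounded. The density $f$ is comparable to $\lambda_0$ times the survival function of the censoring time. Hence (O) holds for the log-logistic and Weibull hazards with uniform censoring used in [9]. But (O) does not require proportional hazards, and it allows censoring to depend on the covariates.

## 3. Typical behaviour of the estimator for rough covariates

Let $B_H$ be fractional Brownian motion, with covariance $\Gamma_H(s,s')=\frac12(s^{2H}+s'^{2H}-|s-s'|^{2H})$. For a kernel $\Gamma$ we write $\Gamma(\mu,\mu)=\iint\Gamma\,d\mu\,d\mu$. Define
$$q_H(m)=\mathbb E\sup_\mu\Big\{2\int B_H\,d\mu-\Gamma_H(\mu,\mu)\Big\},\qquad c_H=\lim_{m\to\infty}\frac{q_H(m)}m,\tag{2}$$
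where $\mu$ ranges over finitely supported nonnegative measures on $[1,e^m]$. By duality, $q_H(m)$ is the mean Cameron–Martin energy needed to push $B_H$ below zero on that interval. Lemma A.1 shows that the limit exists, and that
$$0<c_H\le2(1-H),\qquad c_{1/2}=\tfrac12.\tag{3}$$

**Theorem 1.** *Assume (C) and (O). Fix $\varepsilon\in(0,1)$, and put*
$$p_c=c_H\,\langle\Delta\rangle\,n\log N .$$

*(a) If $p\ge(1+\varepsilon)p_c$, the data are separated with probability tending to one.*

*(b) If $p\le(1-\varepsilon)p_c$, then $L$ has a unique maximizer with probability tending to one. If $p=O(n)$, then $|\hat\beta|_A$ is bounded in probability.*

*(c) If $p\le(1-\varepsilon)p_c$ and $p/n\to\infty$, then in probability*
$$\frac{2[L(\hat\beta)-L(0)]}{p}\to\frac2{c_H},\qquad\frac dp\,\log|\hat\beta|_A\to\frac H{c_H}.\tag{4}$$

For continuously recorded covariates, part (b) says that $\zeta_c=\infty$. The rates in the theorem may be arbitrarily slow, so it also describes iterated limits in which $n\to\infty$ first. In that sense
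$$\zeta_c\sim c_H\langle\Delta\rangle\log(1/\delta)\qquad(\delta\to0),$$
and (4) is the large-$\zeta$ behaviour of the proportional regime.

Wilks' approximation would put the first limit in (4) at $1$. By (3) it is at least $1/(1-H)$, and for diffusions it is $4$. In this regime, Akaike's criterion therefore prefers $p$ diffusive covariates of pure noise to the empty model.

Roughness is essential. If (C1) holds with $H=1$, (C2) holds, and the paths are continuously differentiable, then separation occurs whenever $p/n\to\infty$ (see the end of Section B.2).

The following picture is only a guide to the proofs. With $p$ coefficients one can deform the paths $b\cdot Z_i$, $|b|=1$, at a total energy of about $p$. Making one path peak at its own event time, to a time resolution $r$, costs $c_H\log(1/r)$. The attainable resolution is thus $r=\exp(-p/c_Hd)$. Coefficients of length $r^{-H}$ turn such peaks into a gain of $\log(1/r)$ per event. Separation occurs when $r$ reaches the spacing of the events or of the visits.

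## 4. Reduction to three estimates

A linear change of the covariates lets us assume $A=I$ and $\sigma^2(h)\sim h^{2H}$. This multiplies $|\beta|_A$ by a fixed constant only. The letters $c,C$ denote positive constants that do not depend on $n$. Unless stated otherwise, $p/n\to\infty$.

### 4.1. Removing the signal

Label the events $1,\dots,d$ in order of time. Put
$$U_k=F(t_k),\quad U_0=0,\quad U_{d+1}=1,\qquad r_j=(\delta+t_j-t_{j-1})/3,\quad t_0=0 .$$
Every positive lag $\bar t_j-\bar t_i$ with $i<j\le d$ is at least $\max\{\delta,\,t_j-t_{j-1}-\delta\}$, and hence at least $r_j$.

Call the outcomes *typical* if $|d-n\langle\Delta\rangle|\le n^{2/3}$ and
$$\Big|U_l-U_k-\frac{l-k}d\Big|\le C\,\frac{\sqrt{(l-k)\log n}+\log n}{d}\quad(k<l),\qquad\sum_{j\le d}\Big(\log^+\frac1{Nr_j}\Big)^2\le Cd.\tag{5}$$
Given $d$, the $U_k$ are uniform order statistics. Bernstein's inequality, a union bound, and the law of large numbers for spacings show that outcomes are typical with probability tending to one.

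Let $\mathbb P_0$ be the law under which covariates and outcomes are independent, with their true marginals. We say that a statement holds *overwhelmingly* if, given any typical outcomes, it fails under $\mathbb P_0$ with probability at most $Ce^{-cp}$. The relative entropy of the true law with respect to $\mathbb P_0$ is $nI_n$. Hence every event $E$ obeys
$$\mathbb P(E)\,\log\frac1{\mathbb P_0(E)}\le nI_n+\log2 .$$
Since $p/n\to\infty$, an overwhelming statement holds with probability tending to one under the true law. From now on the outcomes are fixed and typical, and the covariates are independent of them.

### 4.2. The estimates

For an event $i$ define
$$e_i(\beta)=\log\Big(\frac1n\sum_{j:\,t_j\ge t_i}e^{\beta\cdot[Z_j(\bar t_i)-Z_i(\bar t_i)]}\Big)\ \ge\ -\log n .$$
Then
$$L(\beta)-L(0)=\sum_ie_i(0)-\sum_ie_i(\beta),\qquad-Cd\le\log\frac{d!}{n^d}\le\sum_ie_i(0)\le0 .$$
Let $\lambda_{ij}\ge0$ be weights on pairs of events $i\le j$, with row sums $\rho_i=\sum_j\lambda_{ij}$. Jensen's inequality gives
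$$\sum_i\rho_ie_i(\beta)\ \ge\ \beta\cdot Y(\lambda)-\sum_{i,j}\lambda_{ij}\log\frac{n\lambda_{ij}}{\rho_i},\qquad Y(\lambda)=\sum_{i,j}\lambda_{ij}\big[Z_j(\bar t_i)-Z_i(\bar t_i)\big].\tag{6}$$

In the next three statements, $\varepsilon,\eta\in(0,1)$ are fixed. The first shows that a given amount of overfitting can be achieved.

**Proposition 1.** *(i) If $p\ge(1+\eta)c_Hd\log N$, the data are overwhelmingly separated.*

*(ii) If $\Theta=(1-\eta)p/(c_Hd)\le(1-\varepsilon)\log N$, then overwhelmingly $\sup L-L(0)\ge(1-o(1))\,d\Theta$.*

The second shows that a large gain requires large coefficients.

**Proposition 2.** *Let $r\to0$ with $r\ge N^{-1+\varepsilon}$. Overwhelmingly, for all $\beta$ and all $w\in[\frac12,1]^d$,*
$$\sum_iw_ie_i(\beta)\ \ge\ -d\log(1/r)-Cd-C|\beta|\,r^H\sqrt{pd}.$$

The third shows that no direction orders the risk sets over too wide a range of time scales.

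**Proposition 3.** *Let $r=e^{-\Theta}$, with $\Theta\le(1-\varepsilon)\log N$ and $\Theta=O(p/d)$. Let $r_0\to0$ satisfy $c_Hd\log(r_0/r)\ge(1+\eta)p$. There is a finite family of weights $\lambda$, determined by the outcomes, such that overwhelmingly*
$$\min_{|b|=1}\max_\lambda\ b\cdot Y(\lambda)\ \ge\ \eta p/8 .$$
*Each member has row sums at most $Cr^{-H}$ and entries at most $C\Theta r^{-H-1}/d$.*

### 4.3. Proof of Theorem 1

Part (a) is Proposition 1(i).

Suppose that $p\le(1-\varepsilon)p_c$ and $p/n\to\infty$. Take $\eta$ small, and put
$$\Theta=(1+2\eta)\frac p{c_Hd},\qquad r=e^{-\Theta},\qquad r_0=1/\Theta .$$
Proposition 3 applies, with $\varepsilon/2$ in place of $\varepsilon$. Given a unit vector $b$, take the maximizing $\lambda$ and multiply it by $cr^H$, so that all row sums $\rho_i$ are at most $\frac12$. Its entries are then at most $C\Theta/(rd)$. Each row contributes at most $\rho_i\log(C\Theta/r)-\rho_i\log\rho_i\le C\Theta$ to the last sum in (6). Hence, for all $v\geq0$,
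$$\sum_i\rho_ie_i(vb)\ge cvr^Hp-Cd\Theta .$$
Add Proposition 2 with $w_i=1-\rho_i$. Since $\sqrt{pd}=o(p)$ and $d\Theta=O(p)$, we get
$$\sum_ie_i(vb)\ge(cvr^H-C)\,p .$$
So $L<L(0)$ on the sphere of radius $C_1r^{-H}$, for a large constant $C_1$. By concavity the same holds outside the sphere. A maximizer therefore exists, and
$$|\hat\beta|\le C_1r^{-H}.\tag{7}$$
It is unique, since the analytic function $L$ would otherwise be constant on a whole line.

Proposition 2 with $w_i=1$, together with (7), gives
$$L(\hat\beta)-L(0)\le(1+2\eta+o(1))\,p/c_H .$$
Proposition 1(ii) gives the lower bound $(1-\eta-o(1))p/c_H$. Now put $r_1=\exp\{-(1-2\eta)p/(c_Hd)\}$. If $|\hat\beta|\le r_1^{-H}$, then Proposition 2 at scale $r_1$ bounds the gain by $(1-2\eta+o(1))p/c_H$, a contradiction. Thus $r_1^{-H}<|\hat\beta|\le C_1r^{-H}$. As $\eta$ is arbitrary, (c) follows.

For general $p\le(1-\varepsilon)p_c$, append independent covariates until the dimension is $\max\{p,\lceil n\omega_n\rceil\}$, where $\omega_n\to\infty$ slowly. Condition (O) is unaffected. The inequality $L<L(0)$ on the sphere restricts to the original coordinates, which gives existence and uniqueness. If $p=O(n)$, it also gives $|\hat\beta|\le e^{C\omega_n}$ with probability tending to one, for every sufficiently slow sequence $\omega_n\to\infty$. This is boundedness in probability. ∎

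## 5. Heterogeneous covariates

Condition (C) gives all covariates the same dynamics. For stationary covariates, only the behaviour at high frequency matters.

**Theorem 2.** *Theorem 1 remains true if (C) is replaced by the following condition. The process $Z$ is centred, stationary and Gaussian, with spectral density matrix $A^{1/2}\Phi_n(\omega)A^{1/2}$, where*
$$cI\preceq(1+|\omega|)^{2H+1}\Phi_n(\omega)\preceq CI,\qquad\lim_{|\omega|\to\infty}\sup_n\big\||\omega|^{2H+1}\Phi_n(\omega)-I\big\|=0 .$$

This covers, with $H=\frac12$, the stationary diffusions $dZ=-BZ\,dt+\Sigma\,dW$ for which $\tilde B=\Sigma^{-1}B\Sigma$ and $(i\omega+\tilde B)^{-1}$ are uniformly bounded in operator norm. The drift may couple all the covariates, and the threshold is still $\frac12d\log N$.

Covariates of different roughness act on different time scales, and their effects add.

**Theorem 3.** *Assume (O), and fix $\varepsilon\in(0,1)$. Let $Z$ consist of a fixed number of independent groups. Group $\alpha$ has $p_\alpha$ covariates and satisfies (C) with exponent $H_\alpha$, and these exponents are distinct. Put*
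$$\Xi_n=\frac1{\langle\Delta\rangle\,n\log N}\sum_\alpha\frac{p_\alpha}{c_{H_\alpha}} .$$
*With probability tending to one, the data are separated if $\Xi_n\ge1+\varepsilon$, and $L$ has a unique maximizer if $\Xi_n\le1-\varepsilon$.*

Both theorems are proved in Appendix C.

## 6. Conclusion

The restriction $p<n$ belongs to covariates that are measured once. For rough time-dependent covariates, the breakdown of Cox regression is fixed to leading order by three quantities: the number of events, the time resolution of the data, and the Hurst exponent. Recording the same covariates more often postpones separation. It does not make the estimator reliable, since for $p\gg n$ its length grows exponentially in $p/d$. The convergence of a fitting algorithm is therefore weak evidence against overfitting.

The results are asymptotic and the threshold grows only logarithmically, so corrections may be substantial at clinical sample sizes. We have not determined them, and we report no simulations. We have no closed form for $c_H$ when $H\ne\frac12$. Nor have we derived order parameter equations at fixed $\zeta$, although Theorem 1(b) shows that there is a bounded estimator to describe at every $\zeta$. We expect the constant $\frac12$ to persist for suitable non-Gaussian covariates, such as many independent on–off processes, but have not proved this.

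## Appendix A. The cost of one subject

We use Gaussian concentration, Dudley's entropy bound, and the Sudakov–Fernique inequality for processes with equal means [19]. The norm $\|\cdot\|_2$ is that of $L^2$ of the probability space.

### A.1. Increments

Fix a time $t$ and let $X(s)=z(t-s)-z(t)$. Its covariance is
$$\Gamma(s,s')=\tfrac12\big[\sigma^2(s)+\sigma^2(s')-\sigma^2(|s-s'|)\big].$$
With $\gamma=\min\{H,1-H\}$, condition (C1) gives
$$cs^{2H}\le\tfrac12\sigma^2(s)\le\Gamma(s,s')\le C(ss')^H(s/s')^\gamma\qquad(s\le s').\tag{A.1}$$
For the upper bound, use $\sigma^2(s')-\sigma^2(s'-s)\le Cs\,s'^{2H-1}$ if $s\le s'/2$, and Cauchy–Schwarz otherwise.

Let $J_k=(2^{-k-1},2^{-k}]$. For a nonnegative measure $\mu$, put $\alpha_k=\int_{J_k}s^Hd\mu$. Summing (A.1) over pairs of these intervals gives
$$c\sum_k\alpha_k^2\le\Gamma(\mu,\mu)\le C\sum_k\alpha_k^2 .\tag{A.2}$$
Suppose that $\mu=\sum_\nu\mu_\nu$, where lags belonging to different $\mu_\nu$ differ by a factor at least $R>2$. The same summation gives
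$$\Gamma(\mu,\mu)\le(1+CR^{-\gamma})\sum_\nu\Gamma(\mu_\nu,\mu_\nu).\tag{A.3}$$
For sufficiently small lags, the constants in (A.1)–(A.3) depend only on $H$. For $\Gamma_H$ these bounds hold at all lags. Dudley's bound shows that $O_k=2^{kH}\sup_{J_k}|X|$ has $\mathbb EO_k^4\le C$.

On a finite set of times, write $z(t)=\varphi_t\cdot g$, with $g$ standard Gaussian in some $\mathbb R^M$. For $x\in\mathbb R^M$ put $x(t)=\varphi_t\cdot x$. By (C2) we can arrange that there is a vector $\mathbf e$ with $\mathbf e(t)\equiv1$ and $|\mathbf e|=k_0^{-1/2}$. Put $\psi_s=\varphi_{t-s}-\varphi_t$.

We repeatedly use the following consequence of (A.1).

> **Repair.** For $y\ge0$, the vector $-2y\psi_a/\sigma^2(a)$ has length $2y/\sigma(a)$. Adding it to $x$ raises no increment $\psi_s\cdot x$, and lowers every increment with $s\ge a$ by at least $y$.

For a set $I$ of lags, let
$$Q(I)=\sup_\mu\Big\{2\int X\,d\mu-\Gamma(\mu,\mu)\Big\},$$
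with $\mu$ nonnegative and finitely supported on $I$. If $I$ is finite, the maximizer yields the projection $\sum_s\mu(s)\psi_s$ of $g$ onto the cone generated by the $\psi_s$. Thus $Q(I)$ is the squared distance from $g$ to $\{x:\psi_s\cdot x\le0\text{ for }s\in I\}$. Moreover,
$$X(s)=\int\Gamma(s,s')\,d\mu(s')\quad\text{on the support of }\mu .\tag{A.4}$$
Bounds for intervals follow from bounds for their finite subsets, by monotone convergence.

### A.2. The constant $c_H$

**Lemma A.1.** *The limit in (2) exists, equals $\inf_mq_H(m)/m$, and satisfies (3). For each $\eta>0$ and all $0<r_1\le r_2\le1$,*
$$\mathbb EQ([r_1,r_2])\le(c_H+\eta)\log(r_2/r_1)+C_\eta .$$

*Proof.* One repair shows that $q_H(m)$ is finite, and that $\mathbb EQ([a,ae^m])$ is bounded in $a$ for fixed $m$. Since $\Gamma\ge0$, we have $Q(I\cup I')\le Q(I)+Q(I')$. By self-similarity $q_H$ is subadditive, and Fekete's lemma gives the limit.

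*Positivity.* Put $\xi_k=2^{-kH}B_H(2^k)$, and take $\mu=\theta\sum_k2^{-kH}(\xi_k)_+\delta_{2^k}$, summing over $2^k\in[1,e^m]$. By (A.2), a small constant $\theta$ gives a value at least $c\sum_k(\xi_k)_+^2$. Hence $q_H(m)\ge cm$.

*Upper bound.* Molchan [20] proved that $\mathbb P(\sup_{[0,T]}B_H\le1)=T^{-(1-H)+o(1)}$. The distance from $g$ to a set of Gaussian measure $P$ has mean at most $\sqrt{2\log(1/P)}$ and variance at most one. A repair of length $2$ lowers the barrier from $1$ to $0$ on $[1,T]$. Hence $c_H\le2(1-H)$.

*The case $H=\frac12$.* For $I=\{1,\dots,T\}$, the $\psi_s$ generate the cone $\{x_1\ge\dots\ge x_T\ge0\}$. Its statistical dimension is $\mathbb EQ(I)=\frac12\sum_{k\le T}k^{-1}$ [15]. So $c_{1/2}\ge\frac12$. The optimal correction is linear between integers. The corrected path is therefore bounded above by the Brownian bridges between consecutive integers. Removing these on $[2^k,2^{k+1}]$ takes a repair of $L^2$ length $O(2^{-k/2}\sqrt{k+1})$, which is summable. So $c_{1/2}\le\frac12$.

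*General kernels.* Choose $m$ with $q_H(m)<(c_H+\eta)m$. Let $\mathcal S\subset[1,e^m]$ be a finite grid of mesh $\nu$ that contains the endpoints. Projecting on the grid, and then repairing, gives
$$\sqrt{Q([a,ae^m])}\le\sqrt{Q(a\mathcal S)}+\frac2{\sigma(a)}\Big[\sup_{|s-s'|\le a\nu}|X(s)-X(s')|+\sigma(a\nu)\sqrt{Q(a\mathcal S)}\Big],$$
where $s,s'\in[a,ae^m]$. By Dudley's bound, the last term tends to zero in $L^2$ as $\nu\to0$, uniformly in $a$. As $a\to0$, the covariance of $a^{-H}X(a\,\cdot)$ on $\mathcal S$ tends to $\Gamma_H$. So $\mathbb EQ(a\mathcal S)$ tends to its fractional Brownian counterpart, which is at most $q_H(m)$. Thus $\mathbb EQ([a,ae^m])\le(c_H+\eta)m$ for all small $a$. Cover $[r_1,r_2]$ by such intervals, only boundedly many of which have $a$ not small. ∎

### A.3. Reaching a barrier

**Lemma A.2.** *Let $I\subset(0,t]$ be finite, $W=[r_1,r_2]\subset(0,1]$, and $w:I\to\mathbb R$. Put*
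$$\mathcal D=\{x:\ x(t)=0,\ \ x(t-s)\le w(s)\text{ for }s\in I\}.$$
*For each $\eta>0$,*
$$\|\mathrm{dist}(g,\mathcal D)\|_2\le\sqrt{(c_H+\eta)\log(r_2/r_1)}+C_\eta+C\mathcal R,$$
*where*
$$\mathcal R=\sum_k2^{kH}\Big\|\max_{s\in I\cap J_k}\big(X(s)1_{s\notin W}-w(s)\big)_+\Big\|_2 .$$

*Proof.* First add $y_1=-\sum_s\mu(s)\psi_s$, where $\mu$ is the maximizer for $I\cap W$. Its length is $\sqrt{Q(I\cap W)}$, which Lemma A.1 controls. Afterwards the increments are nonpositive on $I\cap W$. Elsewhere they are at most $X(s)$, since $\Gamma\ge0$.

Next make one repair in each $J_k$, at the smallest lag of $I\cap J_k$, to bring all increments below $w$. The sum $y_2$ of these repairs has $L^2$ length at most $C\mathcal R$.

Finally add a multiple of $\mathbf e$ to make $x(t)=0$. Its length is at most $C(|z(t)|+|y_1(t)|+|y_2|)$, so it remains to bound $y_1(t)$. By (A.4) and (A.1), we have $\alpha_k\le CO_k$. By (C3), for some $\gamma'>0$,
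$$|\varphi_t\cdot\psi_s|=\tfrac12\big|K(t-s,t-s)-K(t,t)-\sigma^2(s)\big|\le Cs^{H+\gamma'}.$$
Hence $|y_1(t)|\le C\sum_k2^{-\gamma'k}O_k$, which is bounded in $L^2$. ∎

## Appendix B. Proofs of the three estimates

### B.1. Gaussian comparison

Use the representation of Section A.1 on the recorded event times. Then $b\cdot Z_j(t)=x_j(t)$, where $x=(x_1,\dots,x_n)=Gb$ and $G$ is an $nM\times p$ standard Gaussian matrix. From now on $g$ is standard Gaussian in $\mathbb R^{nM}$.

We use Gordon's inequality in the form given in [14]. Let $G,g_1,g_2$ have independent standard Gaussian entries, let $x$ and $y$ range over compact sets, and let $\Psi$ be continuous. Then for every real $a$,
$$\mathbb P\Big(\min_x\max_y\,[y\cdot Gx+\Psi(x,y)]<a\Big)\le2\,\mathbb P\Big(\min_x\max_y\,[\,|x|\,g_1\cdot y+|y|\,g_2\cdot x+\Psi(x,y)]\le a\Big).\tag{B.1}$$

**Lemma B.1.** *Let $\mathcal D$ be a nonempty polyhedron with support function $h_{\mathcal D}$. Suppose that $\mathbb E\,\mathrm{dist}^2(g,\mathcal D)\le(1-\eta)p$. Overwhelmingly,*
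$$|G^{\mathsf T}u|+h_{\mathcal D}(u)\ge\tfrac\eta4\sqrt p\,|u|\quad\text{for all }u,\tag{B.2}$$
*and consequently $Gb\in\mathcal D$ for some $|b|\le1$.*

*Proof.* Apply (B.1) to $G^{\mathsf T}$. Minimize over the unit vectors $u$ in the domain of $h_{\mathcal D}$, on which it is continuous, and maximize over unit vectors $b$. The right-hand problem has value at least $|g_1|-\mathrm{dist}(-g_2,\mathcal D)$, with $g_1\in\mathbb R^p$. Concentration gives (B.2). If the image of the unit ball missed $\mathcal D$, a separating hyperplane would give $|G^{\mathsf T}u|+h_{\mathcal D}(u)<0$ for some $u$. ∎

For a family of paths $x_j$, put
$$\mathrm{osc}_j(r)=\sup_{0\le s\le r\wedge\bar t_j}|x_j(\bar t_j-s)-x_j(\bar t_j)| .$$

**Lemma B.2.** *For any given $r>0$, with probability at least $1-e^{-p}$, the paths $x_j=\beta\cdot Z_j$ satisfy*
$$\sum_{j\le d}\big[r^{-H}\mathrm{osc}_j(r)+|x_j(\bar t_j)|\big]\le C|\beta|\sqrt{pd}\quad\text{for all }\beta .$$

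*Proof.* The Euclidean norm of the vector of $d$ summands is a seminorm in $\beta$. For a fixed unit vector its mean is at most $C\sqrt d$, by Dudley's bound, and it has Gaussian tails with a bounded variance parameter. A union bound over a $\frac12$-net of at most $5^p$ points bounds it by $C\sqrt p$ on the sphere. Apply Cauchy–Schwarz. ∎

If $\lambda$ has row sums $\rho_j$ and column sums $\rho'_j$, then
$$\sum_{i,j}\lambda_{ij}[x_j(\bar t_i)-x_i(\bar t_i)]=\sum_{i,j}\lambda_{ij}[x_j(\bar t_i)-x_j(\bar t_j)]+\sum_j(\rho'_j-\rho_j)\,x_j(\bar t_j).\tag{B.3}$$
The first sum on the right involves only increments. The second involves the levels of the paths, and we shall make it small.

### B.2. Proof of Proposition 1

In both parts we take $\mathcal D=\prod_j\mathcal D_j$, so that squared distances add. For a censored subject, $\mathcal D_j$ requires $x_j\le-2$ at all recorded event times. A shift along $\mathbf e$ achieves this at mean cost $O(1)$. For an event $j$ we use Lemma A.2 with $t=\bar t_j$, taking for $I$ the positive lags to earlier events.

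(i) Take $W=[r_j,1]$ and $w=0$, so that $\mathcal R=0$. Translate the resulting set by $-t_j\mathbf e$. For $x\in\mathcal D$ and events $i<j$ we then have
$$x_j(\bar t_i)\le-t_j<-t_i=x_i(\bar t_i).$$
Censored subjects lie lower still, so any $b$ with $Gb\in\mathcal D$ separates the data. By Lemma A.2 and (5), $\mathbb E\,\mathrm{dist}^2(g,\mathcal D)\le(c_H+o(1))d\log N$. Lemma B.1 applies.

(ii) Put $r=e^{-\Theta}$ and $W=[r,1]$. Take $w(s)=r^H$ for $s<r$, and $w(s)=-\Theta^{1/4}r^H$ for $s\ge r$. The lags $s\ge r$ contribute a geometric sum of order $\Theta^{1/4}$ to $\mathcal R$. The lags $s<r$ contribute $O(1)$, because
$$\|(O_k-2^{kH}r^H)_+\|_2\le C\,2^{-kH}r^{-H}.$$
Therefore $\mathbb E\,\mathrm{dist}^2(g,\mathcal D)\le(c_H+o(1))d\Theta$, and Lemma B.1 gives $b$ with $Gb\in\mathcal D$.

Take $\beta=\Theta^{3/4}r^{-H}b$. For each event $i$, by (5), at most $Cnr$ events $j\ge i$ have $\bar t_j-\bar t_i<r$. Every other subject at risk has $\beta\cdot Z_j(\bar t_i)\le-\Theta$, while $\beta\cdot Z_i(\bar t_i)=0$. Hence
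$$e_i(\beta)\le\log\big(Cr\,e^{\Theta^{3/4}}+r\big)=-(1-o(1))\Theta .$$
Summing over $i$ proves the claim. ∎

*Smooth paths.* If $H=1$, then $\Gamma(s,s')\ge css'$. Adding $-C(\sup|z'|)\,\psi_a/a$, for any one lag $a$, makes all increments nonpositive. For continuously differentiable paths this has mean cost $O(1)$, as does the subsequent shift along $\mathbf e$. The proof of (i) then gives separation whenever $p/n\to\infty$.

### B.3. Proof of Proposition 2

Discard the first and last $\lceil d/\log^2n\rceil$ events. Since $e_i\ge-\log n$, they contribute at least $-o(d)$. Let $w_+$ be the total weight of the remaining events. Divide $(0,1)$ into consecutive intervals $I_k$ of lengths $w_k/w_+$, one for each of these events.

Let $u$ and $\theta$ be independent and uniform on $(0,1)$ and $(0,r)$. Put
$$u'=u+\theta u(1-u),\qquad P_{kl}=\mathbb P(u\in I_k,\ u'\in I_l),\qquad\lambda_{kl}=w_+P_{kl}.$$
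Then $\lambda$ is supported on $k\le l$ and has row sums $w_k$. For fixed $\theta$, the map $u\mapsto u'$ is a bijection of $(0,1)$ with derivative in $[1-r,1+r]$. So the column sums are $w_l(1+O(r))$.

The joint density of $(u,u')$ is $1/(ru(1-u))$ on its support. Relative entropy decreases under discretization, so
$$\sum_{k,l}P_{kl}\log\frac{P_{kl}}{|I_k||I_l|}\le\log(1/r)+2 .$$
As $n|I_l|\le C$, the last sum in (6) is at most $d\log(1/r)+Cd$.

Put $m_k=\min\{k,d+1-k\}\ge d/\log^2n$. If $\lambda_{kl}>0$, then $l-k\le1+2rm_k$. By (5), we have $U_l-U_k\le C(rm_k+\log n)/d$, and $U(1-U)\ge cm_k/d$ for $U\in[U_k,U_l]$. The inequality $F(1-F)\le Cf$ now gives
$$\bar t_l-\bar t_k\le C\big(r+n^{-1}\log^3n\big)+\delta\le Cr .$$
By (B.3) and Lemma B.2,
$$|\beta\cdot Y(\lambda)|\le C\sum_l\big[\mathrm{osc}_l(Cr)+r|x_l(\bar t_l)|\big]\le C|\beta|r^H\sqrt{pd}.$$
This holds for all $w$ on one and the same event. Insert the two bounds in (6). ∎

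### B.4. Proof of Proposition 3

Each subject will choose a measure suited to its own increments. We impose quotas on these choices, which makes the row and column sums in (B.3) nearly equal.

*Step 1: a finite list of measures.* Fix $\epsilon_1>0$, small in terms of $\eta$. Choose $m\ge\epsilon_1^{-2}$ so large that the factor in (A.3), for small lags and $R=e^{\sqrt m}/2$, is at most $1+\epsilon_1$.

We know that $q_H(m)\ge c_Hm$. By monotone convergence, there are a finite set $\mathcal S\subset[1,e^m]$ and a finite list $\mathcal M$ of nonnegative measures on $\mathcal S$ such that
$$\mathbb E\max_{\mu\in\mathcal M}\Big\{2\int B_H\,d\mu-(1+\epsilon_1)\Gamma_H(\mu,\mu)\Big\}\ge(1-\epsilon_1)c_Hm .$$
Denote the maximizer by $\mu[B_H]$. Ties occur only on finitely many hyperplanes, which have probability zero. Put
$$a_1=\mathbb E\int B_H\,d\mu[B_H],\qquad a_2=\mathbb E\,\Gamma_H(\mu[B_H],\mu[B_H]).$$

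Choose a Lipschitz function $\chi\ge0$, compactly supported in $(0,1)$, such that $\theta(u)=\chi(u)f(F^{-1}(u))^{-H}$ satisfies $\theta\le1$ and
$$\int_0^1\big[2a_1\theta-(1+\epsilon_1)a_2\theta^2\big]\,du\ge(1-2\epsilon_1)c_Hm .\tag{B.4}$$
This is possible because $f$ is continuous and positive. All these choices depend only on $H$, $f$ and $\eta$.

*Step 2: the weights.* Group the events into consecutive bins of size $D=\lfloor rd/\Theta\rfloor$, ignoring an incomplete last bin. Note that $D\ge n^{\varepsilon/2}$ for large $n$. Let $a(j)$ be the bin of event $j$, and put $\chi_a=\chi(aD/d)$.

Consider the scales $s_\nu=re^{\nu(m+\sqrt m)}$, $\nu\ge0$, for which $s_\nu e^m\le r_0$. Their number $V$ satisfies
$$\frac{\log(r_0/r)}{m+\sqrt m}-1\le V\le\Theta .$$
For $y\in\mathcal S$, let $\ell_{\nu y}=\lfloor ys_\nu d/D\rfloor$. This is a lag measured in bins, and it tends to infinity uniformly.

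Choose integers $D_\mu\ge0$ with sum $D$, each within one of $D\,\mathbb P(\mu[B_H]=\mu)$. An *assignment* gives each event $j$ a measure $\mu_{j\nu}\in\mathcal M$ for each $\nu$. We require that, in each bin and for each $\nu$, the measure $\mu$ is used exactly $D_\mu$ times.

Put $\bar\mu=D^{-1}\sum_\mu D_\mu\,\mu$, and write $|\mu|$ for total mass. Since $a_1>0$, the mass $|\bar\mu|$ is bounded away from zero. Each assignment defines weights
$$\lambda_{ij}=\chi_{a(j)}\sum_{\nu,y:\ a(j)-a(i)=\ell_{\nu y}}s_\nu^{-H}\,\mu_{j\nu}(y)\,\frac{|\mu_{i\nu}|}{D|\bar\mu|}.$$
These form our family. All bins involved lie in a fixed compact part of the range of ranks, because $\chi$ has compact support and $r_0\to0$.

*Step 3: cancellation of levels.* By the quotas, the column and row sums are exactly
$$\rho'_j=\sum_\nu s_\nu^{-H}|\mu_{j\nu}|\,\chi_{a(j)},\qquad\rho_j=\sum_\nu s_\nu^{-H}|\mu_{j\nu}|\sum_y\frac{\bar\mu(y)}{|\bar\mu|}\,\chi_{a(j)+\ell_{\nu y}} .$$
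Both are at most $Cr^{-H}$, and the entries are at most $Cr^{-H}/D$, as claimed. Since $\chi$ is Lipschitz,
$$|\rho'_j-\rho_j|\le C\sum_\nu s_\nu^{1-H}\le Cr_0^{1-H}=o(1).\tag{B.5}$$
By (5), the time lags at scale $\nu$ are at most $Cs_\nu$. So (B.3) gives, for arbitrary paths,
$$\Big|\sum_{i,j}\lambda_{ij}[x_j(\bar t_i)-x_i(\bar t_i)]\Big|\le C\sum_\nu s_\nu^{-H}\sum_j\big[\mathrm{osc}_j(Cs_\nu)+s_\nu|x_j(\bar t_j)|\big].\tag{B.6}$$
This bound will be used in Appendix C.

*Step 4: the value of the best assignment.* Let $u=(u_j)\in\mathbb R^{nM}$ represent the linear functional (B.3), so that $b\cdot Y(\lambda)=u\cdot Gb$. Put
$$\mathcal V(g)=\max_u\,\{2g\cdot u-|u|^2\},$$
with the maximum over all assignments.

For $j$ with $\chi_{a(j)}>0$, define the reference lags $\tau_{j\nu y}=\bar t_j-\bar t_{j-\ell_{\nu y}D}$. By (5), the continuity of $f$, and $\delta=o(r/\Theta)$, we have uniformly
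$$\tau_{j\nu y}=(1+o(1))\,\frac{ys_\nu}{f(t_j)} .$$
Write $u_j=u_j^\circ+u_j'$, where
$$u_j^\circ=\chi_{a(j)}\sum_{\nu,y}s_\nu^{-H}\mu_{j\nu}(y)\,\psi_{\tau_{j\nu y}}$$
and the $\psi$ are anchored at $\bar t_j$.

The remainder $u_j'$ consists of the level term (B.5) and of displacements of evaluation times within a bin. A bin has duration at most $Cr/\Theta$, and $\sum_\nu s_\nu^{-H}\le Cr^{-H}$. With Dudley's bound this gives, uniformly in $j$,
$$\max|u_j'|+\mathbb E\max|g_j\cdot u_j'|\le C\big(\Theta^{-H}+r_0^{1-H}\big)=o(1),$$
where the maxima are over assignments.

Put $\theta_j=\chi_{a(j)}f(t_j)^{-H}=\theta(j/d)+o(1)$. Let $X_j$ denote the increments of the path of $g_j$ from $\bar t_j$, and define
$$B_{j\nu}(y)=\big(f(t_j)/s_\nu\big)^HX_j(\tau_{j\nu y}).$$
These Gaussian vectors are independent for different $j$, and their covariances tend uniformly to $\Gamma_H$ on $\mathcal S$. By the definition of $u_j^\circ$ and by (A.3),
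$$g_j\cdot u_j^\circ=\theta_j\sum_\nu\int B_{j\nu}\,d\mu_{j\nu},\qquad|u_j^\circ|^2\le(1+\epsilon_1)\,\theta_j^2\sum_\nu\big[\Gamma_H(\mu_{j\nu},\mu_{j\nu})+o(1)\big].$$
In particular, $|u|^2\le CdV\le Cp$ for every assignment.

In each bin with $\chi_a>0$, and for each $\nu$, give subject $j$ its preferred measure $\mu[B_{j\nu}]$ as long as the quota allows. Fill the remaining places arbitrarily. By the law of large numbers, the expected number of exceptions is $o(D)$, uniformly in the bin and in $\nu$. By Cauchy–Schwarz, the exceptions change the expected sums over that bin by $o(D)$. Summing over bins and scales, and using (B.4), we obtain
$$\mathbb E\mathcal V\ge(1-2\epsilon_1)\,c_Hm\,dV-o(p)\ge(1+\tfrac34\eta)\,p$$
if $\epsilon_1$ is small enough. The function $\mathcal V$ is Lipschitz with constant $2\max|u|\le C\sqrt p$. Hence $\mathcal V\ge(1+\eta/2)p$ overwhelmingly.

*Step 5: all directions at once.* Apply (B.1) to $\min_{|b|=1}\max_u u\cdot Gb$. With $g_2\in\mathbb R^p$, the right-hand problem has value at least
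$$\max_u\{g_1\cdot u-|g_2||u|\}\ge\tfrac12\big(\mathcal V(g_1)-|g_2|^2\big).$$
This exceeds $\eta p/8$ overwhelmingly. ∎

## Appendix C. Heterogeneous covariates

### C.1. Proof of Theorem 2

Take $A=I$. We check Propositions 1–3, the last with $\eta/16$ in place of $\eta/8$. Section 4.3 then applies, with appended covariates of spectral density $(1+\omega^2)^{-H-1/2}$. Proposition 2 needs no change. Its proof uses only that, for unit $b$, the process $b\cdot Z$ has bounded variance and increments of variance at most $Ch^{2H}$.

*Decomposition.* Fix $\epsilon_2>0$, small in terms of $\eta$, and put $\phi(\omega)=(1-\epsilon_2)(\omega^2+\Omega^2)^{-H-1/2}$. For $\Omega$ large, $\Phi_n\succeq\phi I$ at all frequencies. For $\Omega'$ larger still, $\Phi_n-\phi I\preceq3\epsilon_2\phi I$ when $|\omega|>\Omega'$.

Thus $Z$ is a sum of three independent processes: a Matérn process $Z^\circ$ with density $\phi I$, which satisfies (C); a high-frequency remainder; and a remainder band-limited to $|\omega|\le\Omega'$. Expand the last in a Taylor series, and let $P(t)=\sum_{k<k_1}\xi_kt^k$ be its Taylor polynomial. The Gaussian vectors $\xi_k$ have bounded covariances.

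As $k_1\to\infty$, the Taylor remainder of $e^{i\omega t}$ tends to zero in the reproducing kernel norm of $\phi$ on $[0,1]$, uniformly in $|\omega|\le\Omega'$. Indeed, after multiplication by a smooth cutoff it tends to zero in the Sobolev space $W^{2,2}(\mathbb R)$. For a fixed large $k_1$ we therefore have
$$Z=Z^\circ+R+P,\qquad\mathrm{Cov}(R)\preceq\kappa^2\,\mathrm{Cov}(Z^\circ),\qquad\kappa=2\sqrt{\epsilon_2},$$
with $(R,P)$ independent of $Z^\circ$. The inequality is between covariances of whole paths.

Rescale so that $Z^\circ$ is normalized as in Section 4, and represent it by $G$ as in Section B.1. In the same coordinates, $R$ is represented by a centred Gaussian matrix $\tilde G$ whose entries have joint covariance at most $\kappa^2I$.

*Proposition 3.* Use the family constructed for $Z^\circ$. It has at most $|\mathcal M|^{dV}\le e^{Cp}$ members, and $|u|^2\le Cp$. For large $n$ these constants do not depend on $\epsilon_2$, by Step 1 of Section B.4. A union bound over the family and over a net of the sphere gives, overwhelmingly,
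$$\max_{u,\,|b|=1}|u\cdot\tilde Gb|\le C\kappa p .$$
Also $\sum_j|b\cdot\xi_{kj}|\le C\sqrt{pd}$ for all unit $b$, overwhelmingly. By (B.6), the contribution of $P$ is then at most $Cr_0^{1-H}\sqrt{pd}=o(p)$. For small $\epsilon_2$, half of the margin $\eta p/8$ remains.

*Proposition 1.* Let $\mathcal D$ be either of the polyhedra of Section B.2. Restrict $b$ to the subspace $E$ orthogonal to all the $\xi_{kj}$. On $E$ the process $P$ vanishes. This subspace is independent of $G$ and has dimension at least $p-k_1n=(1-o(1))p$. So (B.2) holds for $G$ restricted to $E$, with a margin $c_\eta\sqrt p\,|u|$ that does not depend on $\epsilon_2$.

For unit vectors, $|u\otimes b-u'\otimes b'|^2\le|u-u'|^2+|b-b'|^2$. The Sudakov–Fernique inequality therefore gives
$$\mathbb E\sup_{|u|=|b|=1}\big[u\cdot\tilde Gb-\kappa h_{\mathcal D}(u)\big]\le\kappa\big(\mathbb E\,\mathrm{dist}(g,\mathcal D)+\sqrt p\big)\le2\kappa\sqrt p .$$
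By concentration, overwhelmingly $|\tilde G^{\mathsf T}u|\le\kappa h_{\mathcal D}(u)+3\kappa\sqrt p\,|u|$ for all $u$. If $3\kappa<c_\eta$, it follows that
$$\big|\Pi_E(G+\tilde G)^{\mathsf T}u\big|+(1+\kappa)h_{\mathcal D}(u)\ge0\quad\text{for all }u,$$
where $\Pi_E$ is the projection onto $E$. As in Lemma B.1, some $b\in E$ has $(G+\tilde G)b\in(1+\kappa)\mathcal D$. Divide $b$ by $1+\kappa$ and continue as in Section B.2. ∎

### C.2. Proof of Theorem 3

Order the $k$ groups so that $H_1>\dots>H_k$, and normalize each as in Section 4. Pass to a subsequence along which $p_\alpha/(c_{H_\alpha}\langle\Delta\rangle n\log N)$ has a limit $a_\alpha\in[0,\infty]$ for each $\alpha$.

*Existence.* Appending covariates can only destroy the existence of a unique maximizer. So we may assume that every $a_\alpha>0$ and that $\sum_\alpha a_\alpha\le1-\varepsilon/2$.

For $b=(b_\alpha)\ne0$, consider the lines
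$$\theta\mapsto\log_N|b_\alpha|-H_\alpha\theta,\qquad\theta\in[\varepsilon/8,\ 1-\varepsilon/8].$$
Each is uppermost on a possibly empty interval. For some $\alpha$, this interval has length at least $a_\alpha+\varepsilon/(4k)$. Trim $\varepsilon/(32k)$ from both ends, and then move the ends inward to multiples of $\varepsilon/(32k)$. The resulting interval $[\theta_-,\theta_+]$ belongs to a fixed finite list, and has length at least $a_\alpha+\varepsilon/(8k)$. Since the slopes are distinct,
$$|b_{\alpha'}|\,s^{H_{\alpha'}}\le N^{-c}\,|b_\alpha|\,s^{H_\alpha}\qquad\big(\alpha'\ne\alpha,\ \ N^{-\theta_+}\le s\le N^{-\theta_-}\big).$$

Apply Proposition 3 to group $\alpha$, with $r=N^{-\theta_+}$ and $r_0=N^{-\theta_-}$. It gives weights $\lambda$ for which this group contributes at least $cp|b_\alpha|$ to $b\cdot Y(\lambda)$. By (B.6) and Lemma B.2, applied at the $O(\log N)$ scales $s_\nu$, the other groups contribute at most $CN^{-c}(\log N)\sqrt{pd}\,|b_\alpha|$ in absolute value.

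Hence, overwhelmingly, every $b\ne0$ has weights with $b\cdot Y(\lambda)>0$. Some subject at risk then lies strictly above the one who fails, so $L(vb)\to-\infty$ as $v\to\infty$. A maximizer exists, and it is unique as in Section 4.3.

*Separation.* By discarding covariates, and groups with $a_\alpha=0$, we may assume that $0<a_\alpha<\infty$ and $\sum_\alpha a_\alpha\ge1+\varepsilon$. Define $0=\theta_0<\dots<\theta_k=1$ by
$$\theta_\alpha-\theta_{\alpha-1}=a_\alpha\Big/\sum_{\alpha'}a_{\alpha'} .$$
Choose amplitudes $v_\alpha>0$ such that $v_\alpha s^{H_\alpha}=v_{\alpha+1}s^{H_{\alpha+1}}$ at $s=N^{-\theta_\alpha}$. For small $\eta$, let
$$W_\alpha=\big[N^{-\theta_\alpha-\eta},\ N^{-\theta_{\alpha-1}+\eta}\big]\cap(0,1],$$
and for event $j$ extend $W_k$ down to $r_j$ if necessary. At each lag $s\geq r_j$, the group with the largest $v_\alpha s^{H_\alpha}$ has $s\in W_\alpha$. Any group with $s\notin W_\alpha$ is smaller by a factor $N^{-c}$.

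For group $\alpha$, apply Lemma A.2 with the window $W_\alpha$ and the barrier
$$w(s)=-\frac{s^{H_\alpha}}{\log N}\quad(s\in W_\alpha),\qquad w(s)=s^{H_\alpha}\log N\quad(s\notin W_\alpha).$$
Each $J_l$ contributes at most $C/\log N$ to $\mathcal R$, and at most $C(1+\log(1/r_j))$ of these intervals contain a lag. By (5), the sum of $\mathcal R^2$ over all events is $O(d)$.

Treat censored subjects as in Section B.2, and in the first group translate by $-t_j\mathbf e$. The total mean cost for group $\alpha$ is at most
$$c_{H_\alpha}\big(\theta_\alpha-\theta_{\alpha-1}+2\eta+o(1)\big)\,d\log N,$$
which is below $(1-c)p_\alpha$ for small $\eta$. Lemma B.1 gives a vector $b_\alpha$ meeting all the constraints of that group.

For $b=(v_\alpha b_\alpha)_\alpha$, the increment at any positive lag $s$ is at most
$$\Big(\max_\alpha v_\alpha s^{H_\alpha}\Big)\Big(-\frac1{\log N}+kN^{-c}\log N\Big)<0 .$$
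So for events $i<j$,
$$b\cdot Z_j(\bar t_i)\le-v_1t_j<-v_1t_i=b\cdot Z_i(\bar t_i),$$
and censored subjects lie at or below $-2v_1$. The data are separated. In both cases, Section 4.1 transfers the conclusion to the true law. ∎
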